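\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimal Gaussian inequalities for two and three sets]
{Optimal constants in Gaussian inequalities for two and three symmetric convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{Key words or phrases.} Gaussian correlation, Minkowski sum, principal minors, sharp constants}
\thanks{\textit{2020 AMS subject classification} 60E15, 52A40.}

\begin{abstract}
We characterise the smooth paths of $3\times 3$ covariance matrices along which Royen's
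monotonicity theorem holds for three symmetric convex sets in every dimension: it suffices to
test strips in the plane. This yields sharp three-set correlation inequalities, and a version of
Tehranchi's Minkowski sum inequality for vectors with correlation $t\in[0,1)$ whose dilation is
within a factor $\sqrt{2/(1+t)}$ of optimal. For independent vectors and symmetric convex sets we
find the best exponential constant for all dilations of the intersection and the sum.
\end{abstract}

\maketitle

\section{Introduction and statement of results}
Write $\gamma$ for the standard Gaussian measure on $\RR^n$. For $0\le t\le 1$, write $\gamma_t$ for
the law of a jointly Gaussian pair $(X,Y)$ of standard vectors with $\EE XY^\top=tI$. Throughout,
$A,B,C$ denote non-empty convex sets which are symmetric about the origin, and the words
increasing and decreasing are meant in the weak sense.

Royen \cite{royen} (see also Lata\l{}a \& Matlak \cite{LM}) showed that
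$t\mapsto\gamma_t(A\times B)$ is increasing, and hence that
$\gamma(A)\gamma(B)\le\gamma(A\cap B)$. Tehranchi \cite[Observation 3.3]{T}, adapting an argument
of Schechtman, Schlumprecht \& Zinn \cite{SSZ}, proved that
\begin{equation}\label{eq:obs}
\gamma_t(A\times B)\le
\gamma\left(\sqrt{\tfrac{2}{1+t}}\,(A\cap B)\right)\gamma\left(\tfrac{1}{\sqrt{2(1-t)}}(A+B)\right)
\end{equation}
for $t<1$. He combined these two facts with a scaling argument to obtain
\begin{equation}\label{eq:T}
\gamma(A)\gamma(B)\le(1-s)^{-n/2}\,
\gamma\left(\sqrt{\tfrac{2(1-s)}{1+t}}\,(A\cap B)\right)
\gamma\left(\sqrt{\tfrac{1-s}{2(1-t)}}\,(A+B)\right)
\end{equation}
for $\sqrt s\le t<1$, and conjectured that
\begin{equation}\label{eq:conj}
\gamma(A)\gamma(B)\le\gamma(A\cap B)\,\gamma(A+B).
\end{equation}

Assouline, Chor \& Sadovsky \cite{ACS} verified \eqref{eq:conj} for unconditional sets, and showed
that $A+B$ cannot be replaced by $\conv(A\cup B)$. The conjecture was proved by Milman, Nakamura
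\& Tsuji \cite{MNT}, who later allowed the four measures to have different covariances
\cite{MNT2}. Al-Ghattas \& Gamarnik \cite{AG} gave another proof, which also covers $K-L$ for
centred non-symmetric convex sets $K,L$. All of these inequalities have a product measure on the
left-hand side. In the notation of \eqref{eq:obs}, they concern the case $t=0$.

This note asks how far Royen's monotonicity and the bounds \eqref{eq:obs} and \eqref{eq:T} can be
pushed. The proof of \eqref{eq:obs} uses nothing about $A+B$ except that it contains $X-Y$, so it
is really a statement about three sets. Our first result describes when monotonicity holds for
three sets. The symbol $\circ$ denotes the entrywise product of matrices.

\begin{theorem}\label{th:plane}
Let $\Sigma(s)$, $0\le s\le1$, be a continuously differentiable path of positive semidefinite
$3\times3$ matrices. Under $\PP_s$ let $X_1,X_2,X_3$ be centred, jointly Gaussian vectors in
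$\RR^n$ with $\EE X_iX_j^\top=\Sigma_{ij}(s)I$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $n$ and all symmetric convex $A,B,C\subseteq\RR^n$, the map
$$
s\mapsto\PP_s(X_1\in A,\ X_2\in B,\ X_3\in C)
$$
is increasing.
\item[(ii)] For every Gram matrix $\Gamma$ of three unit vectors in $\RR^2$, each principal minor
of $\Sigma(s)\circ\Gamma$ is decreasing in $s$.
\end{enumerate}
\end{theorem}

Condition (ii) is what (i) says about thin strips in the plane. A suitable choice of path gives a
correlation inequality for three sets. To state it, let $U,V$ be independent standard Gaussian
vectors in $\RR^n$, fix angles $\alpha,\beta\in[0,\pi/2)$ with $\alpha+\beta\le\pi/2$, and put
\begin{equation}\label{eq:XY}
X=U\cos\alpha+V\sin\alpha,\qquad Y=U\cos\beta-V\sin\beta .
\end{equation}
The pair $(X,Y)$ has law $\gamma_t$ with $t=\cos(\alpha+\beta)$.

\begin{theorem}\label{th:three}
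For every $n$ and all symmetric convex $A,B,C\subseteq\RR^n$, the vectors \eqref{eq:XY} satisfy
\begin{equation}\label{eq:three}
\PP(X\in A,\ Y\in B,\ V\in C)\le\gamma(A\cap B)\,\gamma\left(\tfrac{1}{\cos\alpha\cos\beta}\,C\right).
\end{equation}
For each such pair $\alpha,\beta$, the inequality fails in dimension $n=2$ if
$1/(\cos\alpha\cos\beta)$ is replaced by any smaller positive number.
\end{theorem}

Taking $C=\RR^n$ gives Royen's inequality $\gamma_t(A\times B)\le\gamma(A\cap B)$. Taking
$\alpha=\beta=\pi/4$ shows that independent standard vectors satisfy
\begin{equation}\label{eq:root2}
\PP(X\in A,\ Y\in B,\ X-Y\in C)\le\gamma(A\cap B)\,\gamma(\sqrt2\,C),
\end{equation}
and that $\sqrt2$ is optimal. Without the factor $\sqrt2$, inequality \eqref{eq:root2} would contain
\eqref{eq:conj}. Thus \eqref{eq:conj}, although true, does not survive when $A+B$ is replaced by an
arbitrary symmetric convex constraint on $X-Y$.

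Choosing $C$ so that the third condition in \eqref{eq:three} is redundant gives an analogue of
\eqref{eq:conj} for correlated vectors.

\begin{corollary}\label{co:corr}
Let $\alpha,\beta$ be as above with $t=\cos(\alpha+\beta)<1$. With $\lambda=1/\cos\alpha$ and
$\mu=1/\cos\beta$,
\begin{equation}\label{eq:corr}
\gamma_t(A\times B)\le\gamma(A\cap B)\,\gamma\left(\frac{\lambda A+\mu B}{\sqrt{1-t^2}}\right)
\end{equation}
for every $n$ and all symmetric convex $A,B\subseteq\RR^n$. Conversely, any positive
$\lambda,\mu$ for which \eqref{eq:corr} always holds satisfy $\lambda\ge1$ and $\mu\ge1$.
\end{corollary}

Unlike in \eqref{eq:obs}, the intersection is not dilated, so \eqref{eq:corr} is never weaker than
Royen's inequality. We know of no earlier dimension-free bound of this form for any $0<t<1$. The
choice $\alpha=\beta$ gives $\lambda=\mu=\sqrt{2/(1+t)}$, which is asymptotically optimal as
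$t\uparrow1$. For $t>0$ the choice $\alpha=0$ gives
$$
\gamma_t(A\times B)\le\gamma(A\cap B)\,\gamma\left(\frac{A+t^{-1}B}{\sqrt{1-t^2}}\right),
$$
in which the coefficient of $A$ is exactly optimal. At $t=0$ the corollary is weaker than
\eqref{eq:conj}. We have not been able to decide whether $\lambda=\mu=1$ is admissible for
$0<t<1$. By Theorem \ref{th:three}, the corresponding three-set statement is false.

We now allow arbitrary dilations together with an exponential constant, as in \eqref{eq:T}. For the
three-set form of \eqref{eq:obs} the answer is as follows.

\begin{theorem}\label{th:const3}
Let $0\le t<1$ and $p=\sqrt{(1+t)/2}$, and take $\alpha=\beta=\arccos p$ in \eqref{eq:XY}, so that
$V=(X-Y)/\sqrt{2(1-t)}$. For $a,b>0$, the least $c$ such that
$$
\PP(X\in A,\ Y\in B,\ V\in C)\le c^n\,\gamma\big(a(A\cap B)\big)\,\gamma(bC)
$$
for every $n$ and all symmetric convex $A,B,C\subseteq\RR^n$ is
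$$
\max\left\{1,\ \frac1a,\ \frac1b,\ \frac1{pab},\ \frac1{pa\sqrt b}\right\}.
$$
\end{theorem}

In particular, one may take $c=1$ precisely when $a\ge1$, $b\ge1$ and $a^2b\ge2/(1+t)$. This region
has two corners. The corner with $b=1$ gives \eqref{eq:obs}, and the corner with $a=1$ is
\eqref{eq:three}.

The last result does the same for \eqref{eq:T}, where the vectors are independent and the third set
is the Minkowski sum. Put
$$
\kappa(b)=\frac1{\sqrt{8b^2(1-2b^2)}}\quad\text{for }0<b<\tfrac12,
\qquad \kappa(b)=1\quad\text{for }b\ge\tfrac12 .
$$

\begin{theorem}\label{th:const2}
For $a,b>0$, the least $c$ such that
\begin{equation}\label{eq:ab}
\gamma(A)\gamma(B)\le c^n\,\gamma\big(a(A\cap B)\big)\,\gamma\big(b(A+B)\big)
\end{equation}
for every $n$ and all symmetric convex $A,B\subseteq\RR^n$ is
$$
c(a,b)=\max\left\{1,\ \frac1a,\ \frac1{ab},\ \kappa(b)\right\}.
$$
If $A+B$ is replaced by $\conv(A\cup B)$, the least constant is $c(a,b/2)$.
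\end{theorem}

When $b\ge1/2$ or $a\le2$, the upper bound follows by scaling from \cite[Corollary 1.6]{MNT}. In the
remaining range that argument gives only $1/(2b)$, and we obtain the sharp value from the
Brascamp--Lieb theorem of \cite{MNT} and a matrix inequality. For the dilations in \eqref{eq:T}, the
formula says that $(1-s)^{-1/2}$ can be lowered to
$$
\max\left\{1,\ \sqrt{\tfrac{1+t}{2(1-s)}},\ \tfrac{\sqrt{1-t^2}}{1-s}\right\}
$$
and no further. So Tehranchi's exponential constant is optimal if and only if $s=0$ or $s=t^2$.
Also $c(1,1/2)=2$, so the convex hull version of \eqref{eq:conj}, disproved in \cite{ACS}, fails at
the exponential rate $2^n$.

The proofs occupy the next section. Appendix \ref{ap:royen} proves the form of Royen's argument
that we need. Appendix \ref{ap:mnt} states the results quoted from \cite{MNT}, which are used only
for Theorem \ref{th:const2}.

\section{The proofs}\label{se:proofs}
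We collect some observations first. The three in the first group are known. Empty determinants
equal $1$.

\vskip .25cm

\noindent\textit{Observation 1.1.} For symmetric convex $K\subseteq\RR^n$ and $r>0$,
$$
\gamma(rK)\le\max\{1,r\}^n\,\gamma(K).
$$
For $r\le1$ this is an inclusion, and for $r>1$ it follows by a change of variables.

\vskip .25cm

\noindent\textit{Observation 1.2.} If $Z$ is a centred Gaussian vector in $\RR^m$ with covariance
$M$, then
$$
\lim_{\eps\downarrow0}\ \big(\sqrt{2/\pi}\,\eps\big)^{-m}\,\PP\big(\max_i|Z_i|\le\eps\big)
=(\det M)^{-1/2}\in(0,\infty].
$$
If $M$ is invertible this is the continuity of the density at the origin. Otherwise the probability
is of order $\eps^{\operatorname{rank}M}$.

\vskip .25cm

\noindent\textit{Observation 1.3.} If $\alpha=\beta$ in \eqref{eq:XY}, then
$$
\PP(X\in A,\ Y\in B,\ V\in C)\le\gamma\left(\tfrac1{\cos\alpha}(A\cap B)\right)\gamma(C).
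$$
Indeed, the function $v\mapsto\PP(X\in A,\,Y\in B\mid V=v)$ is even. It is log-concave because
marginals of log-concave functions are log-concave \cite{prekopa}. So it is largest at $v=0$. This
is the argument of \cite[Proposition 3]{SSZ} and \cite[Observation 3.2]{T}.

\vskip .25cm

\noindent\textit{Observation 2.1.} Let $\Sigma$ be a path satisfying condition (ii) of Theorem
\ref{th:plane}, and suppose for now that every $\Sigma(s)$ is positive definite. For subspaces
$E,F,G$ of $\RR^n$, with orthogonal projections $P_E,P_F,P_G$, let
$$
d(s;E,F,G)
$$
be the determinant of the covariance under $\PP_s$ of $(P_EX_1,P_FX_2,P_GX_3)$, viewed as a random
element of $E\times F\times G$. We check that $d$ is decreasing in two cases: when $n=1$, and when
$n=2$ and $E,F$ are lines.

If $n=1$, then $d$ is one of the principal minors $m_J$, $J\subseteq\{1,2,3\}$, of $\Sigma$. These
decrease, by (ii) applied to three equal vectors.

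Let $n=2$, and let $E,F$ be spanned by unit vectors with inner product $\rho$. If $\dim G\le1$, then
$d$ is one of the minors in (ii). Suppose that $G=\RR^2$. Given $X_3$, the pair $(X_1,X_2)$ has
covariance blocks $\tilde\Sigma_{ij}I$, where
$\tilde\Sigma_{ij}=\Sigma_{ij}-\Sigma_{i3}\Sigma_{j3}/\Sigma_{33}$. Hence
$$
d=\Sigma_{33}^2\big(\tilde\Sigma_{11}\tilde\Sigma_{22}-\rho^2\tilde\Sigma_{12}^2\big)
=(1-\rho^2)\,m_{13}\,m_{23}+\rho^2\,m_3\,m_{123},
$$
which is a sum of products of non-negative decreasing functions.

\vskip .25cm

\noindent\textit{Observation 2.2.} In fact $d(s;E,F,G)$ is decreasing for every $n$ and all
$E,F,G$.

By Jordan's theorem on principal angles (see also \cite{halmos}), there is an orthogonal
decomposition $\RR^n=\bigoplus_jH_j$ with $E=\bigoplus_jE_j$ and $F=\bigoplus_jF_j$, where
$E_j,F_j\subseteq H_j$, and each $H_j$ is either a line, or a plane in which $E_j$ and $F_j$ are
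lines. The third subspace need not respect this decomposition. The point is that, at any given
time, the least favourable third subspace does.

Let $W(s)$ be the conditional covariance of $X_3$ given $(P_EX_1,P_FX_2)$. It is positive definite
and continuously differentiable in $s$. The projections of the triple $(X_1,X_2,X_3)$ onto different
$H_j$ are independent, so $W(s)$ is block diagonal with respect to the $H_j$. If the columns of the
matrix $O$ form an orthonormal basis of $G$, then
$$
d(s;E,F,G)=d(s;E,F,\{0\})\,\det\big(O^\top W(s)O\big).
$$
Fix a time $s_0$. At this time, with $\Xi=W^{-1/2}W'W^{-1/2}$, we have
\begin{equation}\label{eq:logder}
\partial_s\log d(s;E,F,G)=\partial_s\log d(s;E,F,\{0\})+\tr(\Pi\,\Xi),
\end{equation}
where $\Pi=W^{1/2}O(O^\top WO)^{-1}O^\top W^{1/2}$ is the orthogonal projection onto $W^{1/2}G$.

Among orthogonal projections, $\tr(\Pi\,\Xi)$ is largest when the range of $\Pi$ is the span $N$ of
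the eigenvectors of $\Xi$ with positive eigenvalue. So \eqref{eq:logder} is maximised by
$G^*=W(s_0)^{-1/2}N$. Since $W$ and $\Xi$ are block diagonal, $G^*=\bigoplus_jG_j$ with
$G_j\subseteq H_j$. By independence,
$$
d(s;E,F,G^*)=\prod_jd(s;E_j,F_j,G_j)\qquad\text{for all }s,
$$
and each factor is decreasing by Observation 2.1. Therefore \eqref{eq:logder} is non-positive at
$s_0$ for $G^*$, and hence for every $G$. As $s_0$ was arbitrary, $d$ is decreasing.

The assumption of positive definiteness can now be dropped. We have
$(\Sigma+\eps I)\circ\Gamma=\Sigma\circ\Gamma+\eps I$, and the principal minors of this matrix are
combinations of those of $\Sigma\circ\Gamma$ with constant non-negative coefficients. So
$\Sigma+\eps I$ satisfies (ii), and we let $\eps\downarrow0$.

\vskip .25cm

\noindent\textit{Observation 3.1.} For $k,l\ge0$ with $kl\le1$, consider the vectors
\begin{equation}\label{eq:path}
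X_1=\frac{U+kV}{\sqrt{1+k^2}},\qquad X_2=\frac{U-lV}{\sqrt{1+l^2}},\qquad
X_3=\sqrt{(1+k^2)(1+l^2)}\,V .
\end{equation}
Let $n=2$, let $e,f,g$ be unit vectors, and let $g^\perp$ be a unit vector orthogonal to $g$. Put
$\rho=\langle e,f\rangle$, $\xi=\langle e,g^\perp\rangle$ and $\eta=\langle f,g^\perp\rangle$. We
list the principal minors of the covariance matrix of
$(\langle X_1,e\rangle,\langle X_2,f\rangle,\langle X_3,g\rangle)$, computing those which involve
$X_3$ by conditioning on $\langle V,g\rangle$.

The minors of order one are $1$, $1$ and $(1+k^2)(1+l^2)$. Those of order two are
$$
1-\rho^2\cos^2(\arctan k+\arctan l),\qquad(1+l^2)(1+k^2\xi^2),\qquad(1+k^2)(1+l^2\eta^2).
$$
In the full determinant the normalising factors in \eqref{eq:path} cancel, leaving
\begin{equation}\label{eq:det}
(1+k^2\xi^2)(1+l^2\eta^2)-(\rho-kl\xi\eta)^2=1-\rho^2+\|k\xi e+l\eta f\|^2 .
\end{equation}
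Every one of these quantities decreases as $(k,l)$ moves along a straight line to $(0,0)$. For the
first minor of order two this uses $\arctan k+\arctan l\le\pi/2$, which is the condition $kl\le1$.

\vskip .25cm

\noindent\textit{Observation 3.2.} Here is the extremal example. Keep the notation above, with
$k=\tan\alpha$ and $l=\tan\beta$, so that
$(X_1,X_2,X_3)=(X,Y,V/(\cos\alpha\cos\beta))$. Suppose that $0<\rho<1$, and let $g$ be the unit
vector in the direction of $ke+lf$. (If $k=l=0$, let $g=e$.) Then $k\xi+l\eta=0$, so
\eqref{eq:det} equals
$$
(1-\rho^2)\left(1+\frac{2k^2\xi^2}{1+\rho}\right).
$$
Let $A,B,C\subset\RR^2$ be the symmetric strips of width $2\eps$ with normals $e,f,g$ respectively.
By Observation 1.2, for any $a,b>0$,
$$
\lim_{\eps\downarrow0}\frac{\PP(X\in A,\ Y\in B,\ V\in C)}{\gamma\big(a(A\cap B)\big)\,\gamma(bC)}
=\frac1{a^2b\cos\alpha\cos\beta}\left(1+\frac{2k^2\xi^2}{1+\rho}\right)^{-1/2}.
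$$
As $f\to e$ we have $g\to e$ and $\xi\to0$. So three thin, nearly parallel strips bring this ratio
arbitrarily close to $1/(a^2b\cos\alpha\cos\beta)$.

\vskip .25cm

\noindent\textit{Observation 4.} Let $0<b<1/2$ and $a^2=8(1-2b^2)$. Let $P,Q,R,D$ be positive
semidefinite $n\times n$ matrices such that $R+4D\preceq P+Q$ and
$$
\langle D(x+y),x+y\rangle\le\langle Px,x\rangle+\langle Qy,y\rangle
\qquad\text{for all }x,y\in\RR^n .
$$
Then
\begin{equation}\label{eq:matrix}
\det(a^2I+R)\det(b^2I+D)\le\det(I+P)\det(I+Q).
\end{equation}

To see this, put $S=2I+P+Q$ and $T=D+\frac12I$, so that $R+4T\preceq S$. Since
$\frac12\|x+y\|^2\le\|x\|^2+\|y\|^2$, we have
$$
\langle T(x+y),x+y\rangle\le\langle(I+P)x,x\rangle+\langle(I+Q)y,y\rangle .
$$
Minimising the right-hand side with $x+y$ fixed gives
$T\preceq\big((I+P)^{-1}+(I+Q)^{-1}\big)^{-1}$. The last matrix equals $(I+Q)S^{-1}(I+P)$, so
\begin{equation}\label{eq:ST}
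\det S\,\det T\le\det(I+P)\det(I+Q).
\end{equation}
Now let $\delta=\frac12-b^2$, so that $a^2=16\delta$ and $T-\delta I=b^2I+D$. Put
$M=4T^2(T-\delta I)^{-1}$. For $\tau>\delta$ the number $4\tau^2/(\tau-\delta)$ is at least $4\tau$,
and it is at least $16\delta$ because $(\tau-2\delta)^2\ge0$. Hence $M\succeq4T$ and
$M\succeq a^2I$, and
\begin{align*}
\det(a^2I+R)&\le\det(M+R)=\det M\,\det\big(I+R^{1/2}M^{-1}R^{1/2}\big)\\
&\le\det M\,\det\big(I+R^{1/2}(4T)^{-1}R^{1/2}\big)\\
&=\frac{\det T\,\det(R+4T)}{\det(b^2I+D)}\le\frac{\det T\,\det S}{\det(b^2I+D)} .
\end{align*}
Together with \eqref{eq:ST} this gives \eqref{eq:matrix}.

\vskip .25cm

\begin{proof}[Proof of Theorem \ref{th:plane}]
Assume (i), and let $e_1,e_2,e_3\in\RR^2$ be unit vectors with Gram matrix $\Gamma$. The variables
$\langle X_i,e_i\rangle$ have covariance $\Sigma(s)\circ\Gamma$. Given $J\subseteq\{1,2,3\}$, take
the $i$th set to be $\{x:|\langle x,e_i\rangle|\le\eps\}$ for $i\in J$, and $\RR^2$ otherwise.
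Letting $\eps\downarrow0$ and using Observation 1.2 gives (ii).

Assume (ii), and suppose first that the $i$th set is $\{x:|\langle x,v_{ij}\rangle|\le1\text{ for all }j\}$
for finitely many vectors $v_{ij}$. Consider a principal minor of the covariance matrix of the
variables $\langle X_i,v_{ij}\rangle$. It selects three families of vectors, with spans $E,F,G$ say.
It equals $d(s;E,F,G)$ times the product of the three Gram determinants, and this product is a
non-negative constant. By Observation 2.2 the minor is decreasing, and Lemma \ref{le:royen} gives
(i) for these sets.

A closed symmetric convex set is a countable intersection of symmetric strips, so (i) extends to
closed sets by monotone convergence. Finally, each $X_i$ either has a density or vanishes almost
surely, so passing to closures does not change the probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
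In \eqref{eq:path} take $k=(1-s)\tan\alpha$ and $l=(1-s)\tan\beta$ for $0\le s\le1$. By Observation
3.1, the resulting smooth path of covariance matrices satisfies (ii). The triple is
$(X,Y,V/(\cos\alpha\cos\beta))$ at $s=0$ and $(U,U,V)$ at $s=1$. Theorem \ref{th:plane}, applied to
the sets $A$, $B$ and $C/(\cos\alpha\cos\beta)$, gives \eqref{eq:three}. Optimality is Observation
3.2 with $a=1$.
\end{proof}

The plane cannot be replaced by the line in Theorem \ref{th:plane}. Indeed, take $\alpha=\beta$ and
$t=\cos2\alpha$. The principal minors of the matrix $\Sigma$ of the triple $(X,Y,V/\cos\alpha)$ are
$1$, $1$, $2/(1+t)$, $1-t^2$, $1$, $1$ and $0$, and all of them decrease as $\alpha\downarrow0$. But
(i) fails along this path, since it would contradict the optimality in Theorem \ref{th:three}.

\begin{proof}[Proof of Corollary \ref{co:corr}]
From \eqref{eq:XY} we have $\sqrt{1-t^2}\,V=X\cos\beta-Y\cos\alpha$. So if $X\in A$ and $Y\in B$,
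then $V$ lies in
$$
C=\frac{(\cos\beta)A+(\cos\alpha)B}{\sqrt{1-t^2}},
$$
and \eqref{eq:three} becomes \eqref{eq:corr}. For the converse take $n=1$, $A=[-\eps,\eps]$ and
$B=[-\eps^2,\eps^2]$. As $\eps\downarrow0$, the ratio of the right-hand side of \eqref{eq:corr} to
the left-hand side tends to $\lambda$. Thus $\lambda\ge1$, and likewise $\mu\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:const3}]
Suppose first that $1\le b\le p^{-2}$. Choose $\alpha'\in[0,\alpha]$ with $\cos\alpha'=p\sqrt b$, and
let $X',Y'$ be given by \eqref{eq:XY} with both angles equal to $\alpha'$. The path in the proof of
Theorem \ref{th:three} starts at $(X,Y,V/p^2)$ and passes through $(X',Y',V/(p^2b))$. By
monotonicity along this path and Observations 1.3 and 1.1,
\begin{align*}
\PP(X\in A,\ Y\in B,\ V\in C)&\le\PP(X'\in A,\ Y'\in B,\ V\in bC)\\
&\le\gamma\left(\tfrac1{p\sqrt b}(A\cap B)\right)\gamma(bC)\\
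&\le\max\left\{1,\tfrac1{pa\sqrt b}\right\}^n\gamma\big(a(A\cap B)\big)\,\gamma(bC).
\end{align*}
For $b<1$, the case $b=1$ and Observation 1.1 give the constant $\max\{1/b,1/(pab)\}$. For
$b>p^{-2}$, the case $b=p^{-2}$ gives $\max\{1,1/a\}$. This proves the upper bound.

For the lower bound, let $n=1$, $B=\RR$ and $K=[-\eps,\eps]$. Take $(A,C)$ to be $(\RR,\RR)$,
$(K,\RR)$, $(\RR,K)$ and $(K,K)$ in turn, and let $\eps\downarrow0$. The covariance matrix of $(X,V)$
has determinant $p^2$, so Observation 1.2 shows that $c$ is at least $1$, $1/a$, $1/b$ and $1/(pab)$.
Finally, Observation 3.2 gives $c^2\ge1/(p^2a^2b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:const2}]
We may assume that $A$ and $B$ have non-empty interior. For $0<b\le1$ put $a_b=1/(b\kappa(b))$. We
claim that \eqref{eq:ab} holds with $a=a_b$ and $c=\kappa(b)$.

For $b\ge1/2$ this is Theorem \ref{th:mnt1}. For $b<1/2$ we have $a_b^2=8(1-2b^2)$, and we apply
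Theorem \ref{th:mnt2} with $f_1,f_2,h_1,h_2$ the indicators of $A$, $B$, $A\times B$ and $A+B$. Any
$P,Q,D,H$ admissible in that theorem satisfy the hypotheses of Observation 4 with $R=J^\top HJ$.
Indeed, the first hypothesis follows by setting $x=y$ in \eqref{eq:adm}, and the second by
discarding the term involving $H$. By \eqref{eq:matrix}, the constant in Theorem \ref{th:mnt2} is
at most $(a_bb)^{-n}=\kappa(b)^n$, as claimed.

By Observation 1.1, it follows that for $b\le1$ and any $a$, inequality \eqref{eq:ab} holds with
$$
c=\kappa(b)\max\{1,a_b/a\}=\max\{\kappa(b),1/(ab)\}.
$$
For $b>1$, the case $b=1$ gives $c=\max\{1,1/a\}$.

For the lower bound, first let $n=1$. The pairs $(\RR,\RR)$, $([-\eps,\eps],\RR)$ and
$([-\eps^2,\eps^2],[-\eps,\eps])$ show that $c$ is at least $1$, $1/a$ and $1/(ab)$. Now let $b<1/2$.
By Cram\'er's theorem for the $\chi^2$ distribution,
$$
\lim_{n\to\infty}\gamma\{x\in\RR^n:\|x\|\le r\sqrt n\}^{1/n}=re^{(1-r^2)/2}
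\qquad\text{for }0<r\le1 .
$$
Let $A=B$ be the ball of radius $r\sqrt n$, where $r^2=1/(2-4b^2)<1$. Then $b(A+B)$ is the ball of
radius $2br\sqrt n$. Bounding $\gamma(a(A\cap B))$ by $1$ and letting $n\to\infty$ in \eqref{eq:ab},
we get
$$
c\ge\frac r{2b}\,e^{\frac12-r^2(1-2b^2)}=\frac r{2b}=\kappa(b).
$$

It remains to treat the convex hull. Since $\frac12(A+B)\subseteq\conv(A\cup B)$, the constant
$c(a,b/2)$ is admissible. Conversely, let $c$ be admissible. We use tensor powers, as in
\cite[Theorem 6]{ACS}. Given $A,B\subseteq\RR^n$, let $K=(A\times B)^N$ and $L=(B\times A)^N$ in
$\RR^{2nN}$. Then
$$
\conv(K\cup L)\subseteq\bigcup_{j=1}^N\left(\tfrac jNK+\tfrac{N+1-j}NL\right).
$$
If $u,v\ge0$ and $u+v=b(1+1/N)$, then the log-concavity of $\gamma$ and Observation 1.1 give
$$
\gamma(uK+vL)=\big[\gamma(uA+vB)\,\gamma(vA+uB)\big]^N
\le\left[(1+\tfrac1N)^n\,\gamma\big(\tfrac b2(A+B)\big)\right]^{2N}.
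$$
Apply the assumed inequality to $K$ and $L$, and take the $2N$th root. The result is
$$
\gamma(A)\gamma(B)\le N^{1/(2N)}(1+\tfrac1N)^n\,c^n\,
\gamma\big(a(A\cap B)\big)\,\gamma\big(\tfrac b2(A+B)\big).
$$
Letting $N\to\infty$ shows that $c\ge c(a,b/2)$.
\end{proof}

\section{Appendix: Royen's argument}\label{ap:royen}
The idea of the following lemma is due to Royen \cite{royen}. In \cite{royen} and \cite{LM} it is
carried out for one particular path of non-singular matrices. Our matrices may be singular, so we
include a proof which avoids densities.

\begin{lemma}\label{le:royen}
Let $M(s)$, $0\le s\le1$, be a continuously differentiable path of positive semidefinite $m\times m$
matrices whose principal minors $d_J(s)$ are all decreasing. If $Z(s)$ is a centred Gaussian vector
with covariance $M(s)$, then $s\mapsto\PP(\max_i|Z_i(s)|\le1)$ is increasing.
\end{lemma}

\begin{proof}
Let $Q(s)$ be the vector with coordinates $Z_i(s)^2/2$, and let $\tilde Q(s)$ be the sum of three
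independent copies of $Q(s)$. For $\lambda\in[0,\infty)^m$ put
$$
\Delta(s)=\det\big(I+\operatorname{diag}(\lambda)M(s)\big)=\sum_Jd_J(s)\prod_{i\in J}\lambda_i .
$$
For $\phi(x)=e^{-\langle\lambda,x\rangle}$ we have $\EE\phi(Q(s))=\Delta(s)^{-1/2}$ and
$\EE\phi(\tilde Q(s))=\Delta(s)^{-3/2}$. Differentiating the first of these gives
\begin{equation}\label{eq:royen}
\frac d{ds}\EE\phi(Q(s))
=\frac12\sum_J\big(-d_J'(s)\big)\,\EE\Big[\Big(\prod_{i\in J}(-\partial_i)\phi\Big)(\tilde Q(s))\Big].
\end{equation}
By linearity, \eqref{eq:royen} holds for $\phi(x)=\prod_iq(e^{-x_i})$ whenever $q$ is a polynomial.
If $q$ is non-negative and increasing on $[0,1]$, then every term on the right is non-negative, and
$\EE\phi(Q(s))$ is increasing.

Take $q(z)$ to be the probability that a binomial variable with parameters $N$ and $z$ is at least
$Ne^{-1/2}$. This polynomial is increasing on $[0,1]$ with values in $[0,1]$. As $N\to\infty$ it
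tends to $1$ for $z>e^{-1/2}$ and to $0$ for $z<e^{-1/2}$. Since $\PP(|Z_i(s)|=1)=0$, the lemma
follows by bounded convergence.
\end{proof}

\section{Appendix: Two results of Milman, Nakamura and Tsuji}\label{ap:mnt}
The first result is contained in \cite[Corollary 1.6]{MNT}.

\begin{theorem}\label{th:mnt1}
If $1/2\le b\le1$ and $A,B\subseteq\RR^n$ are symmetric convex sets with non-empty interior, then
$\gamma(A)\gamma(B)\le\gamma\big(b^{-1}(A\cap B)\big)\,\gamma\big(b(A+B)\big)$.
\end{theorem}

The second is a case of their Gaussian forward-reverse Brascamp--Lieb inequality
\cite[Theorem 1.10]{MNT}. Let $J:\RR^n\to\RR^{2n}$ be the map $Jz=(z,z)$. In their notation, we take
all exponents equal to $1$, $\mathcal Q=0$, $\Sigma_1=\Sigma_2=I$, $L_1(x,y)=(x,y)$, $L_2(x,y)=x+y$,
$\Gamma_1=a^{-2}JJ^\top$ and $\Gamma_2=b^{-2}I$.

\begin{theorem}\label{th:mnt2}
Let $a,b>0$. Let $f_1,f_2,h_2$ be log-concave functions on $\RR^n$, with $f_1,f_2$ even, and let
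$h_1$ be log-concave on $\RR^{2n}$. If $f_1(x)f_2(y)\le h_1(x,y)h_2(x+y)$ for all $x,y$, then
$$
\int f_1\,d\gamma\int f_2\,d\gamma\le
\mathcal K\int h_1(z/a,z/a)\,d\gamma(z)\int h_2(z/b)\,d\gamma(z).
$$
Here
$$
\mathcal K^2=\sup\frac{\det(I+a^{-2}J^\top HJ)\,\det(I+b^{-2}D)}{\det(I+P)\,\det(I+Q)},
$$
where the supremum is over positive semidefinite matrices $P,Q,D$ of order $n$ and $H$ of order $2n$
such that, for all $x,y\in\RR^n$,
\begin{equation}\label{eq:adm}
\langle H(x,y),(x,y)\rangle+\langle D(x+y),x+y\rangle\le\langle Px,x\rangle+\langle Qy,y\rangle .
\end{equation}
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AG} O. Al-Ghattas and D. Gamarnik.
The Gaussian Rogers--Shephard--Spingarn inequality. arXiv:2612.45918.

\bibitem{ACS} R. Assouline, A. Chor and S. Sadovsky.
A refinement of the \v{S}id\'ak--Khatri inequality and a strong Gaussian correlation conjecture.
arXiv:2407.15684.

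\bibitem{halmos} P. R. Halmos.
Two subspaces. \textit{Trans. Amer. Math. Soc.} 144 (1969), 381--389.

\bibitem{LM} R. Lata\l{}a and D. Matlak.
Royen's proof of the Gaussian correlation inequality.
In \textit{Geometric Aspects of Functional Analysis: Israel Seminar 2014--2016},
Springer (2017), 265--275.

\bibitem{MNT} E. Milman, S. Nakamura and H. Tsuji.
The Gaussian conjugate Rogers--Shephard inequality. arXiv:2602.07981.

\bibitem{MNT2} E. Milman, S. Nakamura and H. Tsuji.
Gaussian inequalities with different covariance matrices -- the heterovariant Gaussian
Brunn--Minkowski inequality. arXiv:2610.13596.

\bibitem{prekopa} A. Pr\'ekopa.
On logarithmic concave measures and functions.
\textit{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{royen} T. Royen.
A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions.
\textit{Far East J. Theor. Stat.} 48 (2014), 139--145. arXiv:1408.1028.

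\bibitem{SSZ} G. Schechtman, T. Schlumprecht and J. Zinn.
On the Gaussian measure of the intersection. \textit{Ann. Probab.} 26 (1998), 346--357.

\bibitem{T} M. R. Tehranchi.
Inequalities for the Gaussian measure of convex sets.
\textit{Electron. Commun. Probab.} 22 (2017), 1--7. arXiv:1309.1707.

\end{thebibliography}

\end{document}
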